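# The Exact Cost of Distributing Convergent Iterative Algorithms Over Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ohlson Timoudas, Zhang, Magnússon, and Fischione showed how to distribute a contractive iteration over a network while keeping linear convergence, and conjectured an analogous result for sublinear convergence. This article disproves the conjecture, for guarantees that are independent of the number of nodes and the dimension, and determines what holds instead. Consider an iteration that reaches its fixed point in $T$ steps from every initial point, and a network with spectral gap $\gamma$. Finding that fixed point takes $\Theta(T^{3/2}\gamma^{-1/4})$ communication rounds and local evaluations in the worst case, even for smooth data. Consequently, a centralized rate $t^{-p}$ becomes exactly $t^{-2p/3}$. If the data are smooth and the nodes can also evaluate Jacobians, the cost drops to $\Theta(T\log T)$, and higher derivatives give no further gain. The lower bounds apply to all randomized protocols, with unlimited messages and local computation. They rest on a reduction showing that finding the limit of a globally convergent iteration is as hard as executing an unstable computation to exponential precision.**

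***Index Terms*—Communication networks, distributed algorithms, fixed-point iterations, lower bounds, sublinear convergence.**

## I. Introduction

Many algorithms for learning and control over networks begin as a centralized iteration

$$x(t+1)=\Phi(x(t))=F(x(t),Dx(t)),\qquad D=\frac1n\sum_{i=1}^nD_i. \tag{1}$$

The update rule $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ is known to all $n$ nodes, whereas only node $i$ can evaluate the data operator $D_i:\mathbb R^d\to\mathbb R^m$. A designer would like to analyze (1) once and then obtain an equally fast distributed algorithm by a general procedure.

Ohlson Timoudas *et al.* [1] gave a procedure that preserves linear convergence whenever each step of (1) shrinks the distance to the fixed point by a fixed factor. Their rate depends on the network only through its spectral gap. They conjectured an analogue for every sublinearly convergent algorithm [1, Remark 1]. They also proposed an extension to algorithms that converge with respect to a Lyapunov function.

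Both questions ask whether convergence alone makes an iteration cheap to distribute. There is a reason to expect so. An iteration that converges from every initial point recovers from any single error, and the nodes need only its limit, not its trajectory. We show that this expectation is false, and we determine the loss up to constant factors.

### A. Related Work

The question of a general procedure goes back to Qu and Li [2], and Han [3] proposed a separation principle for consensus optimization. Carnevale, Mimmo, and Notarstefano [4] treat iterations with a suitable Lyapunov function. After sufficiently slowing the iteration, they obtain asymptotic convergence, and linear convergence under stronger assumptions. Li, Meng, and Xie [5] obtain linear convergence for linearly regular quasi-nonexpansive operators. For particular optimization methods, one can instead repeat the consensus step [6], [7]. All these results use a stability property of the underlying method. Without one, errors may grow exponentially over $T$ steps, and the standard analysis of repeated consensus gives $O(T^2)$ rounds.

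Scaman *et al.* [8] proved lower bounds for convex problems that charge order $\gamma^{-1/2}$ rounds per centralized step. Recent work adds the logarithm of the ratio between local and global smoothness constants, on static [9] and time-varying [10] networks. These overheads are bounded once the spectral gap and the Lipschitz constants are fixed, so they are consistent with the conjecture. Ours grow with $T$ while those parameters stay fixed.

Several of our tools have earlier sources. Hidden random directions are standard in oracle lower bounds [11], [12]. Our hard computation is a form of pointer chasing [13], and hiding a Brouwer fixed point behind a long chain goes back to [14]. The networks in the Appendix are the subdivided expanders used in [9]. Our first algorithm combines the tracking step of [1] with waveform relaxation [15] and pipelined correction passes [16]. The second averages affine models, as in Newton–Raphson consensus [17], along an entire trajectory, as in parallel Newton methods [18].

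### B. Summary of Contributions

- We prove a tradeoff between rounds and evaluations for finding the fixed point of a globally convergent iteration. It holds on every connected graph and for every protocol.
- We determine the worst-case cost with and without smoothness, and with and without access to derivatives.
- We disprove the conjecture of [1] in its network-uniform form and identify $2/3$ as the exact fraction of the convergence exponent that survives.
- For smooth data, we give an algorithm that uses a bounded number of consensus rounds and $O(\log T)$ Jacobian evaluations per step. It needs no stability assumption, and its cost is optimal.

### C. Structure of this Article

Section II defines the model, and Section III presents two algorithms. Section IV states the main results, which Section V applies to convergence rates. The proofs are in Section VI.

### D. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of linear and multilinear maps. For a matrix $x$ whose row $x_i$ belongs to node $i$, set $|x|^2=\frac1n\sum_i\|x_i\|^2$. The matrices $D_{\rm loc}x$ and $\widehat F(x,y)$ have rows $D_ix_i$ and $F(x_i,y_i)$. We write $\mathbf 1$ for the all-ones column and $J=\mathbf 1\mathbf 1^{\rm T}/n$. Positive constants $c,C$ may change between occurrences. They never depend on $n$, $d$, $m$, $T$, or $\gamma$.

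## II. Problem Formulation

The nodes form a connected undirected graph of diameter $\Delta$. A *protocol* proceeds in synchronous rounds, in which neighbors exchange arbitrary messages. Between rounds, node $i$ may compute freely and make *calls* to $D_i$. A *value oracle* answers a call at $x$ with $D_ix$. A *derivative oracle* also returns all derivatives of $D_i$ that exist at $x$. The nodes know the graph, $F$, and all parameters, and they may share random bits.

If a protocol uses at most $R$ rounds and at most $Q$ calls per node, its *cost* is $R+Q$. Each node then outputs an estimate $\hat x_i$, and the *error* is $|\hat x-\mathbf 1x^*|$. One iteration of the algorithm in [1] has constant cost.

*Problem 1:* Suppose that (1) converges to $x^*$ from every initial point at a known rate. What error can a protocol of a given cost guarantee?

The conjecture in [1] is stated informally. We interpret it as asking for guarantees that depend on the convergence rate, the regularity constants, and the spectral gap, but not on $n$ or the dimension. The rates proved in [1] have this form. Without this requirement, Problem 1 has a trivial answer, since aggregation along a spanning tree executes (1) exactly with $O(\Delta)$ rounds per step.

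### A. Assumptions

*Assumption 1:* For some $L\ge1$, every $D_i$ is $L$-Lipschitz, and $F$ is $L$-Lipschitz in each argument.

*Assumption 2:* $\|D_ix-Dx\|\le1$ for all $i$ and $x$.

Our algorithms need Assumption 2 only along the orbit of the origin. For a bounded orbit, this can be arranged by rescaling. The next assumption is imposed only where stated.

*Assumption 3:* Every $D_i$ has an $L$-Lipschitz Jacobian $D_i'$.

*Assumption 4:* The graph supports a symmetric doubly stochastic mixing matrix $W$ with $\|W-J\|\le1-\gamma$, where $0<\gamma<1$.

## III. Proposed Distributed Solutions

Write $z_t=\Phi^t(0)$, and call $t$ a *level*. An error at level $t$ can be multiplied by $C^{T-t}$ before it reaches level $T$. Both algorithms therefore keep improving old levels while they start new ones.

For $0<q<1$, Chebyshev acceleration [8] gives a polynomial $M$ in $W$ of degree $O(\gamma^{-1/2}\log(2/q))$ such that

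$$MJ=JM=J,\qquad \|M-J\|\le q. \tag{2}$$

A power of $W$ achieves (2) with degree $O(\gamma^{-1}\log(2/q))$ and has nonnegative entries.

**Algorithm 1: Pipelined tracking.**

**Input:** Integers $1\le b\le T$. Choose the Chebyshev matrix $M$ with $q=2^{-b-1}$, and set $P=\lceil T\log_2(8L^2)/b\rceil$.

**Initialization:** $x^{0,j}=0$ and $w^{t,0}=0$ for all $j$ and $t$.

**At stage** $s=1,\dots,T+P-1$, process in parallel all pairs with $t+j=s$, $0\le t<T$, and $1\le j\le P$:

$$\begin{aligned}
y^{t,j}&=M\big(D_{\rm loc}x^{t,j}+w^{t,j-1}\big),\\
w^{t,j}&=y^{t,j}-D_{\rm loc}x^{t,j},\\
x^{t+1,j}&=\widehat F(x^{t,j},y^{t,j}).
\end{aligned}$$

**Output:** $x^{T,P}$.

Each pass $j$ gains $b$ binary digits. With smooth data, a tangent map can double the number of correct digits, so a level can be revisited at geometrically spaced times. Let

$$\mathcal A=\{2^j,\ 3\cdot2^j:j\ge0\}=\{1,2,3,4,6,8,12,\dots\}.$$

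For an integer $a\ge2$, let $a^-$ be the least element of $\mathcal A$ that is at least $a/2$. Then

$$a/2\le a^-\le 3a/4. \tag{3}$$

**Algorithm 2: Consensus on tangent maps.**

**Input:** An integer $T$. Set $q=1/(6L^2)$, and let $M$ be the least positive power of $W$ with $\|M-J\|\le q^4$.

**At stage** $s=1,\dots,2T$, each node $i$ performs the following steps.

- **Step 1.** Set $x_i^0=0$. For $t=0,\dots,\min\{s-2,T-1\}$, compute
$$x_i^{t+1}=F\big(x_i^t,\ H_i^{t,(s-t)^-}(x_i^t)\big).$$
- **Step 2.** For each $0\le t<T$ with $s-t\in\mathcal A$, call the oracle at $x_i^t$ and store the affine map
$$H_i^{t,s-t}(\xi)=D_ix_i^t+D_i'(x_i^t)(\xi-x_i^t).$$
- **Step 3.** Replace all stored maps, in parallel, by $H_i^{t,a}\leftarrow\sum_jM_{ij}H_j^{t,a}$.

**Output:** The last value of $x_i^T$.

*Remark 1:* The messages of both algorithms carry several levels at once, so their size grows with $T$. Neither message size nor evaluations of the public map $F$ are charged in our model. Charging for them would leave the lower bounds valid.

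## IV. Main Theoretical Results

Our main result concerns iterations that converge exactly, from every initial point, in a bounded number of steps. We consider three cases, where $k\ge1$ is the number of bounded derivatives:

- **(a)** value oracle, any $k$, and $K_*=T/\log(nT)$;
- **(b)** derivative oracle, $k=1$, and $K_*=T/\log(nT)$;
- **(c)** derivative oracle, $k\ge2$, and $K_*=\log\big(T/\log(nT)\big)$.

*Theorem 1 (Lower bound on every graph):* For each $k$, there are constants $c,C,L_0$ with the following property. Fix one of the three cases, a connected graph with $n\ge2$ nodes and diameter $\Delta$, and an integer $T\ge C\log n$. There is $\rho\in[1,(nT)^C]$ such that every protocol with

$$R\le cT\Delta\qquad\text{and}\qquad Q\le cTK_*$$

fails on some instance, in the following sense.

1. The update rule is $F(x,y)=y$. The maps $D_i$ are $C^\infty$, their derivatives of orders $1,\dots,k$ are bounded by $L_0$, and Assumption 2 holds.
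2. There is a point $x^*$ with $\|x^*\|=\rho$ such that, for all $x$,
$$\Phi^T(x)=x^*,\qquad \|\Phi(x)-x^*\|\le8\rho. \tag{4}$$
Moreover, $\Phi(x)=x^*$ whenever $\|x-x^*\|\le\rho/2$.
3. With probability at least $0.9$, every node outputs a point farther than $\rho/2$ from $x^*$.

The protocol is not required to follow the orbit of $\Phi$ or to use consensus. In the next two theorems, the implied constants depend only on $L$.

*Theorem 2:* Under Assumptions 1, 2, and 4, Algorithm 1 returns $\hat x$ with $|\hat x-\mathbf 1z_T|\le2^{-T}$, using
$$R=O(Tb/\sqrt\gamma),\qquad Q=O(T^2/b).$$

*Theorem 3:* Under Assumptions 1–4, Algorithm 2 returns $\hat x$ with $|\hat x-\mathbf 1z_T|\le2^{-T}$, using
$$R=O(T/\gamma),\qquad Q=O(T\log(2T)).$$

Together, these results determine the cost.

*Theorem 4 (Exact cost):* Fix a sufficiently large $L$ and a sufficiently small $\gamma$. Consider the least cost that suffices, on every network satisfying Assumption 4, for expected error at most $1/4$ on every instance with $\Phi^T\equiv x^*$. For $T\ge T_0(\gamma)$, this cost is as follows, with constants depending only on $L$.

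| | Value oracle | Derivative oracle |
|---|---|---|
| Assumptions 1 and 2 | $\Theta(T^{3/2}\gamma^{-1/4})$ | $\Theta(T^{3/2}\gamma^{-1/4})$ |
| Assumptions 1–3 | $\Theta(T^{3/2}\gamma^{-1/4})$ | $\Theta(T\log T)$ |

*Remark 2:* The hard instances are high-dimensional and are not nonexpansive. For fixed $\gamma$, the $T^{3/2}$ bound uses $e^{\Theta(\sqrt T)}$ nodes, and the $T\log T$ bound uses $O(T)$ nodes. Theorem 1 gives the corresponding statement for any prescribed network.

## V. Applications to Convergence Rates

We take $L$ and $\gamma$ as in Theorem 4.

### A. Sublinear Convergence

*Corollary 1:* Fix $p>0$. Consider all instances and networks satisfying Assumptions 1, 2, and 4 and

$$\|\Phi^t(x)-x^*\|\le t^{-p}\qquad\text{for all }x\text{ and all }t\ge1. \tag{5}$$

With either oracle, the best worst-case expected error at cost $\tau$ is $\Theta(\gamma^{-p/6}\tau^{-2p/3})$ for all sufficiently large $\tau$.

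*Proof:* Apply Theorem 2 with $T=\lfloor c\tau^{2/3}\gamma^{1/6}\rfloor$ and $b=\lceil T^{1/2}\gamma^{1/4}\rceil$. The cost is at most $\tau$, and the error is at most $T^{-p}+2^{-T}$.

Conversely, take $T=\lceil C\tau^{2/3}\gamma^{1/6}\rceil$. On the network used to prove Theorem 4, every protocol of cost $\tau$ falls under case (b) of Theorem 1. Replace each $D_i$ by $x\mapsto\theta D_i(x/\theta)$, where $\theta=T^{-p}/(8\rho)$. This preserves Assumptions 1 and 2, and (4) now implies (5). The expected error is at least $0.9\,T^{-p}/16$. □

Thus, no general procedure preserves sublinear rates uniformly over networks with a given spectral gap. Under Assumption 3 and with Jacobians, Algorithm 2 achieves error $O((\log\tau/\tau)^p)$, so the conjectured rate is then attainable up to a logarithmic factor.

### B. Linear Convergence in the Lyapunov Sense

Let $r=1-1/T$. Part 2 of Theorem 1 implies

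$$\|\Phi^t(x)-x^*\|\le44\,r^t\|x-x^*\|.$$

Indeed, only $\|x-x^*\|>\rho/2$ and $1\le t<T$ need checking. There, $8\rho\le16\|x-x^*\|$ and $r^t\ge1/e$.

The function $\mathcal L(x)=\sup_{t\ge0}r^{-t}\|\Phi^t(x)-x^*\|$ is therefore within a factor $44$ of $\|x-x^*\|$, and $\mathcal L(\Phi(x))\le r\mathcal L(x)$. Nevertheless, halving the initial distance can cost $\Omega((1-r)^{-3/2})$. The Lyapunov extension proposed in [1] cannot retain the centralized dependence $(1-r)^{-1}$.

### C. Optimality of a Coordinator

Aggregation along a spanning tree has cost $O(T\Delta)$. In cases (a) and (b), Theorem 1 shows that this is optimal on every graph once $T\ge C\Delta\log(nT)$. For long iterations, the diameter alone determines the cost per step.

## VI. Proof of the Main Theorems

We first isolate the two key lemmas behind Theorem 1. Constants in this part may depend on $k$. Set

$$N=n(T^2+1)+1,\qquad \nu=10^6N^2,\qquad S=\lfloor T/(8k+8)\rfloor.$$

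Let $B$ be a power of two in $[(nT)^{c_k},2(nT)^{c_k}]$, where $c_k$ is a sufficiently large constant. Put $\ell=kS+3\log_2B$. Taking $C$ large in $T\ge C\log n$ makes $S/\log_2B$ as large a constant as we need and ensures

$$2\ell+2S+5\le T. \tag{6}$$

A *program* consists of $C^\infty$ maps $g_{i,t}$, for nodes $i$ and levels $t=1,\dots,S$. Its *trace* $u^*=(u_1^*,\dots,u_S^*)$ is defined by

$$u_t^*=\frac1n\sum_ig_{i,t}(u_{<t}^*),\qquad u_{<t}=(u_1,\dots,u_{t-1}).$$

It is *admissible* if $\|u^*\|\le1$ and each $g_{i,t}$, together with its first $k$ derivatives, is bounded by $1/(4\nu)$ on the ball of radius $4$.

In a protocol for a program, a *level call* by node $i$ evaluates one map $g_{i,t}$, with the oracle of the case under consideration. The nodes may also make up to $N$ guesses in total, without feedback. The protocol *succeeds* if some guess is within $2^{-S}$ of $u^*$.

*Lemma 1 (Executing is hard):* In each case, there is an integer $K\ge cK_*$ such that, for every $\eta>0$, some random admissible program has the following property. Every protocol with at most $S\Delta/4$ rounds and $SK/8$ level calls per node succeeds with probability at most $\eta$.

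*Lemma 2 (Solving is as hard as executing):* Let $Q\le T^2$. Suppose that, for some random admissible program, every protocol with $R$ rounds and $2Q$ level calls per node succeeds with probability at most $1/(100N\nu)$. Then there is a random instance satisfying parts 1 and 2 of Theorem 1, with $\rho=B^2$, on which part 3 holds for every protocol with $R$ rounds and $Q$ calls per node.

### A. Proof of Theorem 1

For small $c$, the hypotheses give $R\le S\Delta/4$, $2Q\le SK/8$, and $Q\le T^2$. Apply Lemma 1 with $\eta=1/(100N\nu)$, and then Lemma 2. By averaging, some realization of the random instance has failure probability at least $0.9$. □

### B. Proof of Theorem 2

Let $w_t^*=\mathbf 1Dz_t-D_{\rm loc}(\mathbf 1z_t)$. This matrix has mean zero and $|w_t^*|\le1$. Every $w^{t,j}$ also has mean zero, by (2). Put $e_{t,j}=(4L^2)^t(2q)^j$. We claim that

$$|x^{t,j}-\mathbf 1z_t|\le e_{t,j},\qquad |w^{t,j}-w_t^*|\le4Le_{t,j}.$$

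The claim holds for the initial values. Suppose that it holds for the inputs of the update $(t,j)$. Since $\|M\|=1$,

$$|y^{t,j}-\mathbf 1Dz_t|\le L|x^{t,j}-\mathbf 1z_t|+q|w^{t,j-1}-w_t^*|\le3Le_{t,j}.$$

Hence $|w^{t,j}-w_t^*|\le4Le_{t,j}$ and $|x^{t+1,j}-\mathbf 1z_{t+1}|\le(L+3L^2)e_{t,j}\le e_{t+1,j}$. This proves the claim, and $e_{T,P}\le2^{-T}$.

Each node makes $TP=O(T^2/b)$ calls. There are $O(T)$ stages, each with $O(b/\sqrt\gamma)$ rounds. □

### C. Proof of Theorem 3

We show, by induction on $s$ and then on $t$, that the estimates at stage $s$ satisfy

$$|x^t-\mathbf 1z_t|\le q^{s-t}. \tag{7}$$

This is trivial for $t=0$. Consider the update from level $t$, and set $a=s-t\ge2$. The maps used in this update were created at stage $t+a^-<s$, at points $\xi_i$ with $|\xi-\mathbf 1z_t|\le q^{a^-}$. Before mixing, they satisfy

$$\|H_i(z_t)-D_iz_t\|\le\min\Big\{2L\|\xi_i-z_t\|,\ \frac L2\|\xi_i-z_t\|^2\Big\}.$$

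Let $v$ have rows $H_i(z_t)-Dz_t$. The first bound and Assumption 2 give $|v|\le1+2L$. The second bound and (3) give $|Jv|\le\frac L2q^{2a^-}\le\frac L2q^a$.

These maps have since been mixed $a-a^-\ge a/4$ times. Their error at $z_t$ is therefore

$$|M^{a-a^-}v|\le|Jv|+q^a|v|\le\tfrac72Lq^a.$$

Each mixed map is a convex combination of $L$-Lipschitz maps. Evaluating it at $x_i^t$ instead of $z_t$ adds at most $Lq^a$ to this error. Thus

$$|x^{t+1}-\mathbf 1z_{t+1}|\le\big(L+\tfrac92L^2\big)q^a\le q^{a-1},$$

which proves (7). The final error is at most $q^T\le2^{-T}$. Each of the $2T$ stages uses $O(1/\gamma)$ rounds and $O(\log(2T))$ calls per node. □

### D. Proof of Theorem 4

The upper bounds follow from Theorem 2 with $b=\lceil T^{1/2}\gamma^{1/4}\rceil$, and from Theorem 3 when $\log T\ge1/\gamma$.

For the lower bounds, use the network of Lemma 5 in the Appendix with $\log n_0=\Theta(T^{1/2}\gamma^{1/4})$. For large $T$, we have $T\ge C\log n$, and both $T\Delta$ and $T^2/\log(nT)$ are at least $cT^{3/2}\gamma^{-1/4}$. Apply case (a) with $k=2$, and case (b).

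For the last entry, take $n_0=2T$ and apply case (c) with $k=2$. Both $\Delta$ and $K_*$ are then at least $c\log T$. In every case, a protocol below the stated cost has expected error at least $0.45\rho>1/4$. □

### E. Preparations for the Proofs of the Two Key Lemmas

Calls, guesses, and outputs are *events*. The *time* of an event is the number of rounds completed before it. An event *precedes* every later event at the same node. It also precedes an event at another node if the second time exceeds the first by at least the distance between the nodes. Once the random bits of the protocol are fixed, each event is determined by the replies to the calls that precede it.

Fix two nodes at distance $\Delta$, called *terminals*. A *route* is a sequence

$$\pi=((t_1,v_1),\dots,(t_j,v_j)),\qquad 1\le j\le K,$$

where $1\le t_1<\dots<t_j\le S$ and each $v_l$ is a terminal. A *chain* for $\pi$ is a sequence of calls, each preceding the next, whose $l$th call is made by $v_l$ at level $t_l$.

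*Lemma 3:* Suppose that a run with $R$ rounds contains a chain for every route, and that each terminal makes at most $Q'$ level calls. Then
$$R+\Delta\ge(S-2Q'/K)\Delta.$$

*Proof:* Let $r(\pi)$ be the earliest time at which a chain for $\pi$ ends. Let $\tau(t,j)$ be the maximum of $r(\pi)+\Delta$ over routes of length at most $j$ with levels at most $t$. Set it to zero if there are none. Then $\tau$ is nondecreasing in both arguments and is at most $R+\Delta$.

For $1\le t\le S$ and $1\le j\le K$, call $(t,j)$ *occupied* if a terminal makes a level-$t$ call at a time in

$$[\tau(t-1,j-1),\ \tau(t-1,j)).$$

For fixed $t$, these intervals are disjoint. Hence at most $2Q'$ pairs are occupied.

Take a route attaining $\tau(t-1,j-1)$, and extend it by level $t$ at the terminal opposite to its last one. If there is no such route, take a route consisting of level $t$ alone. The resulting route $\pi'$ satisfies $r(\pi')\ge\tau(t-1,j-1)$, and $r(\pi')$ is the time of a level-$t$ call. If $(t,j)$ is unoccupied, it follows that

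$$\tau(t,j)\ge r(\pi')+\Delta\ge\tau(t-1,j)+\Delta.$$

For some $j$, at most $2Q'/K$ pairs are occupied. Summing over $t$ for this $j$ proves the lemma. □

Fix a smooth radial cutoff $\psi$ with values in $[0,1]$, equal to $1$ for $\|u\|\le2$ and to $0$ for $\|u\|\ge4$. Write $[u]=\psi(u)u$. Fix also a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$.

A *key* in $\mathbb R^{d_0}$ is a uniformly random vector $h\in\{\pm d_0^{-1/2}\}^{d_0}$. Its *test* is

$$\lambda_h(u)=\vartheta(\langle u,h\rangle)\psi(u).$$

The derivatives of $\psi$, $[\cdot]$, and $\lambda_h$ are bounded independently of the dimension. We say that $u$ *passes* $h$ if $\langle u,h\rangle\ge1/8$ and $\|u\|\le4$. Otherwise, $\lambda_h$ vanishes near $u$. Since $\mathbb E\langle u,h\rangle^2=\|u\|^2/d_0$, a fixed $u$ passes with probability at most $1024/d_0$.

Suppose that the oracles depend on $h$ only through tests of at most two rescaled blocks of the argument, and through terms $a(x)h$ with scalar coefficients $a$. An event *passes* $h$ if one of these blocks does. A call *releases* $h$ if it lies in the closed support of one of these coefficients in the map being called.

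*Lemma 4:* Suppose that $h$ is independent of all other randomness and that there are at most $N_0$ events. Except with probability $2048N_0/d_0$, every event that passes $h$ is preceded by a call that releases $h$.

*Proof:* Replace all tests of $h$ and all terms $a(x)h$ by zero. The resulting run is independent of $h$. Except with the stated probability, none of its events passes $h$.

Suppose that the original run has an event that passes $h$ without a preceding release. Choose one that is minimal in the precedence order. The calls preceding it neither pass nor release $h$. Near each of these calls, the original and modified maps coincide. By induction along the precedence order, the chosen event also occurs in the modified run, which is a contradiction. □

### F. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:*

**Step 1. The program.** Set $\varepsilon_0=1$. Put $\varepsilon_j=\varepsilon_{j-1}/B$ in case (a), and $\varepsilon_j=\varepsilon_{j-1}^k/B$ in cases (b) and (c). Let $K$ be the largest integer with $\varepsilon_K\ge2^{1-S}$. We have $\varepsilon_j=B^{-j}$ in cases (a) and (b), and $\varepsilon_j\ge B^{-k^j}$ in case (c). Hence $K\ge cK_*$.

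For every route $\pi$, introduce a block $u_\pi\in\mathbb R^{d_0}$, where $d_0$ will be large. Level $t$ consists of the blocks whose routes end at level $t$. Let $\pi^-$ denote $\pi$ without its last entry. For the empty route, set $u_\emptyset=h_\emptyset$, a fixed unit vector.

If $\pi$ has length $j$ and ends with $(t,v)$, the $\pi$-block of $g_{i,t}$ is zero for $i\ne v$. For $i=v$, it is

$$n\varepsilon_j\,\varphi_\pi(u_{\pi^-}/\varepsilon_{j-1}),$$

where $\varphi_\pi$ is defined as follows.

- In case (a), choose independent uniformly random orthogonal matrices $A_\pi$. Set $\varphi_\pi(u)=A_\pi u$ and $h_\pi=A_\pi h_{\pi^-}$.
- In cases (b) and (c), choose independent keys $h_\pi$. Set $\varphi_\pi(u)=\lambda_{h_{\pi^-}}(u)h_\pi$.

In all cases, the trace has blocks $u_\pi^*=\varepsilon_jh_\pi$.

There are at most $(2S)^j$ routes of length $j$, so $\|u^*\|^2\le\sum_{j\ge1}(2S/B^2)^j\le1$. On the ball of radius $4$, we have $\|g_{i,t}\|\le Cn/B$. This follows from orthogonality in case (a), and from the same count of routes in the other cases. Distinct nonzero blocks of $g_{i,t}$ depend on distinct input blocks, and their first $k$ derivatives are bounded by $Cn/B$. The program is therefore admissible.

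**Step 2. A successful guess requires every chain.** A successful guess satisfies

$$\|u_\pi/\varepsilon_j-h_\pi\|\le1/2 \tag{8}$$

for every route $\pi$, where $j$ is its length. Let $N_0$ bound the number of events. Neither $N_0$ nor the number of routes depends on $d_0$. We show that the probability of a successful guess with no chain for a given route tends to zero as $d_0\to\infty$, uniformly over protocols.

In cases (b) and (c), apply Lemma 4 to all keys. By (8), the guess passes $h_\pi$, so it is preceded by a call releasing $h_\pi$. That call is made at the last level and terminal of $\pi$. If $\pi^-$ is nonempty, the call passes $h_{\pi^-}$. Repeating the argument produces a chain.

In case (a), fix $\pi$. Let $A_1,\dots,A_j$ be the matrices of its nonempty prefixes, and condition on all other randomness. Write $h_0=h_\emptyset$ and $h_l=A_lh_{l-1}$. An *$l$-call* is a call by $v_l$ at level $t_l$. Only $l$-calls access $A_l$, each through one matrix–vector product.

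Let $\mathcal E_l$ consist of the events that neither complete nor are preceded by a chain for the first $l$ entries of $\pi$. These sets increase with $l$ and are closed under taking predecessors. The set $\mathcal E_1$ contains no $1$-call, and every $(l+1)$-call in $\mathcal E_{l+1}$ belongs to $\mathcal E_l$.

Let $U_l$ be the span of the vectors submitted to $A_l$ in $\mathcal E_l$. Let $U_{j+1}$ be the span of the $\pi$-blocks of the guesses in $\mathcal E_j$. Then $U_1=\{0\}$, all these spaces have dimension at most $N_0$, and $U_{l+1}$ is determined by the transcript of $\mathcal E_l$.

Condition on this transcript and on all matrices other than $A_l$. The transcript can be generated by running the protocol and stopping each node when it leaves $\mathcal E_l$. This accesses $A_l$ only through adaptively chosen vectors spanning $U_l$. By orthogonal invariance, applied after each product, $A_l$ is still a uniformly random isometry from $U_l^\perp$ onto $(A_lU_l)^\perp$.

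Write $P_l$ for the projection onto $U_l$. The conditioning fixes $h_{l-1}$, and

$$h_l=A_lP_lh_{l-1}+A_l(I-P_l)h_{l-1}.$$

The second term is uniform on a sphere of radius at most $1$ in a space of dimension at least $d_0-N_0$. Therefore

$$\mathbb E\|P_{l+1}h_l\|\le\mathbb E\|P_lh_{l-1}\|+\sqrt{N_0/(d_0-N_0)}.$$

It follows that $\mathbb E\|P_{j+1}h_j\|\le K\sqrt{N_0/(d_0-N_0)}$. If the run has no chain for $\pi$, all guesses lie in $\mathcal E_j$, and (8) requires $\|P_{j+1}h_j\|\ge1/2$. By Markov's inequality, this has probability tending to zero.

**Step 3. Conclusion.** Choose $d_0$ so that the exceptional probabilities sum to at most $\eta$. Outside these events, success requires a chain for every route. Lemma 3 would then give $S\Delta/4+\Delta\ge3S\Delta/4$, which is false for $S\ge3$. □

To prove Lemma 2, we let a rotating clock run through the levels of the program. A correct trace triggers an amplifier, which reveals $x^*$ and switches the clock off.

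The obstacle is global convergence. By Brouwer's theorem, a continuous clock with bounded range has a stationary state, in which it does not run through the levels. We arrange that the states from which the clock fails to start trigger the amplifier directly, and that no protocol can find them.

*Proof of Lemma 2:*

**Step 1. The instance.** Identify $\mathbb C^\nu$ with $\mathbb R^{2\nu}$, and choose independent keys $h_1,\dots,h_N,h$ in this space. For each pair $\alpha\in\{1,\dots,N\}\times\{1,\dots,\nu\}$, choose an independent copy $g^\alpha$ of the program, with trace $u^{\alpha*}$. The state is

$$x=(BV,\ u,\ B^2Y,\ B^2Z).$$

Here $V=(V_1,\dots,V_N)$, $Y=(Y_0,\dots,Y_\ell)$, and $Z$ have blocks in $\mathbb C^\nu$. The vector $u$ has one block $u^\alpha$ per copy. The complex coordinate $V_\alpha$ is the clock of copy $\alpha$.

Let $\omega=2\pi/S$. Choose smooth functions $\chi_t:\mathbb C\to[0,1]$, for $t=1,\dots,S$, such that:

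- $\chi_t(\zeta)=1$ if $\nu^{-1/2}\le|\zeta|\le1$ and $\arg\zeta$ is within $\omega/2$ of $t\omega$;
- the support of $\chi_t$ is compact, avoids $0$, and lies within angle $3\omega/4$ of $t\omega$.

Every $\zeta$ belongs to at most two supports. By rescaling fixed cutoffs, we can bound the first $k$ derivatives by a polynomial in $S$ and $\nu$.

Let $\Pi(v)=(1-\psi(4v))v/\|v\|$, with $\Pi(0)=0$. This map is smooth, has norm at most $1$, and equals $v/\|v\|$ for $\|v\|\ge1$. For numbers in $[0,1]$, write $a\vee b=a+b-ab$. Define

$$s_1=1,\qquad s_{j+1}=\lambda_{h_j}(2V_j),\qquad \kappa=\psi(8Z),$$

$$s=s_{N+1}\vee\bigvee_\alpha\psi\big(2^{S+2}(u^\alpha-u^{\alpha*})\big). \tag{9}$$

Finally, set $D_ix=(\kappa BV^+,\ \kappa u^+,\ \kappa B^2Y^+,\ B^2Z^+)$, where

$$\begin{aligned}
V_j^+&=e^{\mathrm i\omega}\,\Pi\big(8V_j-2\psi(4V_j)s_jh_j\big),\\
(u_t^\alpha)^+&=(1-\chi_t(V_\alpha))\,[u_t^\alpha]+\chi_t(V_\alpha)\,g_{i,t}^\alpha([u_{<t}^\alpha]),\\
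Y^+&=\big[(2^{-\ell}sh,\ 2Y_0,\dots,2Y_{\ell-1})\big],\\
Z^+&=\big(\lambda_h(Y_\ell)\vee\lambda_h(Z)\big)h.
\end{aligned}$$

Take $F(x,y)=y$, $x^*=(0,0,0,B^2h)$, and $\rho=B^2$.

**Step 2. Regularity.** We bound the derivatives of orders $1,\dots,k$ with respect to $x$. Below, "poly" denotes a polynomial in $nT$ that does not depend on $B$.

Each $V_j^+$ depends only on $V_{j-1}$ and $V_j$ and has bounded derivatives. Thus $V\mapsto V^+$ has bounded derivatives, and so does $BV\mapsto BV^+$. The terms in which only $\kappa$ is differentiated are bounded by $C\sqrt N/B$, and the mixed terms are also bounded.

For fixed $V$, the first term of $u^+$ acts separately on each block. The second term involves at most two levels per copy. Their derivatives in $u$ are therefore bounded by $C$. Every derivative of $\kappa u^+$ involving $BV$ or $B^2Z$ is bounded by $\mathrm{poly}/B$.

The derivatives of $s$ are bounded by $\mathrm{poly}\cdot2^{kS}$. Since $B^22^{-\ell}=2^{-kS}/B$, the amplifier input $B^22^{-\ell}sh$ has derivatives bounded by $\mathrm{poly}/B$. All remaining operations in the last two blocks are bounded linear maps or have the form $v\mapsto B^2f(v/B^2)$, where $f$ has bounded derivatives.

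For large $c_k$, these estimates give a bound $L_0$ depending only on $k$. Only the terms containing $g^\alpha_{i,t}$ depend on $i$. Admissibility therefore gives

$$\|D_ix-Dx\|\le\sqrt{2N\nu}/(2\nu)\le1.$$

Also,

$$\|\Phi(x)\|\le B\sqrt N+4\sqrt{N\nu S}+4B^2+B^2\le7\rho,$$

which proves the inequality in (4). If $\|x-x^*\|\le\rho/2$, then $\|Z-h\|\le1/2$. In that case $\kappa=0$ and $\lambda_h(Z)=1$, so $\Phi(x)=x^*$.

**Step 3. Convergence from every initial point.** At every step $t\ge1$, we have $Z(t)=a_th$ with $a_t\in[0,1]$. If $a_t\ge1/4$, then $a_{t+1}=1$ and $x(t+2)=x^*$. Suppose, for a contradiction, that $a_t<1/4$ for all $1\le t\le T-2$. Then $\kappa=1$ throughout this interval.

From step $t_0=\ell+1$ on, every $Y_l$ is a multiple of $h$ with coefficient in $[0,2^{l-\ell}]$. The cutoff in $Y^+$ is then inactive. We claim that $s=1$ at some step in $[t_0,t_0+2S]$.

First suppose that no $V_j(t_0+1)$ has norm $1$. At step $t_0$, we then have

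$$\|V_j-\psi(4V_j)s_jh_j/4\|<1/8\qquad\text{for all }j.$$

This gives $\|V_j\|<3/8$, and hence $\psi(4V_j)=1$. If $s_j=1$, it also gives $\langle2V_j,h_j\rangle>1/4$, and hence $s_{j+1}=1$. By induction, $s_{N+1}=1$, which proves the claim in this case.

Otherwise, some $V_j(t_0+1)$ has norm $1$. On the unit sphere, the update is $V_j^+=e^{\mathrm i\omega}V_j$, whatever the other blocks of $V$ do. Some coordinate $V_\alpha$ of this block has modulus at least $\nu^{-1/2}$. Hence there is a step $t_1\in[t_0+1,t_0+S]$ such that $\chi_t(V_\alpha)=1$ at step $t_1+t-1$, for $t=1,\dots,S$.

By induction on $t$, the first $t$ levels of $u^\alpha$ agree with the trace at step $t_1+t$. Indeed, level $t$ is overwritten with its correct value. Each earlier level is replaced by a convex combination of two copies of its correct value. Thus $u^\alpha=u^{\alpha*}$ at step $t_1+S$, which proves the claim.

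Once $s=1$, we obtain $Y_\ell=h$ after $\ell+1$ steps and $Z=h$ one step later. This happens by step $2\ell+2S+3$, which is at most $T-2$ by (6). The contradiction proves $\Phi^T\equiv x^*$.

**Step 4. Hardness.** Define the *reduced instance* by replacing (9) with $s=s_{N+1}$, and run the given protocol on it.

Fix $\alpha$, and treat the keys and the other copies as shared randomness. A call to the reduced $D_i$ can be answered with at most two level calls to $g^\alpha$ at node $i$. This holds for either oracle. Regard the $u^\alpha$-block of each call as a guess. We obtain a protocol for $g^\alpha$ with $R$ rounds, $2Q$ level calls per node, and fewer than $N$ guesses.

By the hypothesis and a union bound, with probability at least $0.99$, no call has $\|u^\alpha-u^{\alpha*}\|\le2^{-S}$ for any $\alpha$. The deleted terms of (9) then vanish near every call. The original and reduced runs therefore coincide.

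The reduced run has fewer than $N$ calls and outputs. Apply Lemma 4 to its $N+1$ keys. The total exceptional probability is at most $1024N(N+1)/\nu<0.01$.

Outside this event, a call passing $h_j$, with $j\ge2$, is preceded by a call passing $h_{j-1}$. Passing $h_N$ would require $N$ distinct calls, so it never happens. Consequently, $s_{N+1}$ vanishes near every call, and a call can release $h$ only by passing $h$. A minimal event passing $h$ would then have no preceding release. Hence no event passes $h$.

Every point within $\rho/2$ of $x^*$ passes $h$ in its $Z$-block. With probability at least $0.98$, no node outputs such a point. □

## VII. Conclusion

Convergence alone does not allow an iteration to be distributed at its centralized rate. Uniformly over networks with a fixed spectral gap, $T$ centralized steps cost $\Theta(T^{3/2})$, and a rate $t^{-p}$ becomes $t^{-2p/3}$. Smoothness and access to Jacobians together reduce the cost to $\Theta(T\log T)$, while neither helps on its own.

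Our lower bounds use high dimension. Whether the same costs are necessary in a fixed dimension is not settled here.

## Appendix A

*Lemma 5:* For every sufficiently small $\gamma$ and every even $n_0\ge4$, there is a network satisfying Assumption 4 with $n\le n_0/\sqrt\gamma$ and $\Delta\ge c\gamma^{-1/2}\log n_0$.

*Proof:* There are cubic graphs on $n_0$ vertices with edge expansion bounded below by an absolute constant [19]. By Cheeger's inequality, their Laplacian gaps are also bounded below. Replace every edge by a path with $l=\lfloor c/\sqrt\gamma\rfloor\ge1$ edges. Then $n\le2ln_0$. Counting the vertices in a ball of the cubic graph gives $\Delta\ge l\log_2(n_0/3)$.

For a function $f$ on the vertices, let $E$ be the sum of its squared differences along edges. Let $\mu$ be its mean over the original vertices. By Cauchy–Schwarz along each path and the gap of the cubic graph, the sum of $(f-\mu)^2$ over the original vertices is at most $ClE$.

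Assign every new vertex to an endpoint of its path. The squared differences between the new vertices and their assigned endpoints sum to at most $l^2E$. Each endpoint receives fewer than $3l$ vertices. Hence $\sum_v(f(v)-\mu)^2\le Cl^2E$.

The nonzero eigenvalues of the Laplacian $\mathsf L$ thus lie in $[1/(Cl^2),6]$. For small $c$, the matrix $W=I-\mathsf L/6$ satisfies Assumption 4. □
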